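\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F_{s,s'}}
\newcommand{\B}{\mathcal B}
\newcommand{\Rl}{\mathcal R_\ell}
\newcommand{\Rp}{\mathcal R^+_\ell}
\title{\bf Minimax Rates for Learning Acceptance Regions\\ with Kernel Feature Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent The Generalized Prediction Set (GPS) classifier of Wang and Qiao learns one acceptance region per class, using a Gaussian kernel whose $p$ feature weights are also learned. Its estimation error was bounded by a term of order $s/(\gamma\sqrt n)+s/\sqrt m$, where $s$ is the norm budget, $\gamma$ the non-coverage level, and $n,m$ the labeled and unlabeled sample sizes. We show that this bound is loose when the weights are fixed and cannot hold uniformly in $p$ when they are learned. For weights with $\ell_1$ budget $s'$ and bandwidth $\sigma$, we prove the rate
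\[
\sqrt{\frac{D}{n\gamma}}+\sqrt{\frac Dm},\qquad D=s^2+\log\binom{p+b}{b},\qquad b=\lceil ss'/\sigma\rceil,
\]
at any fixed confidence, with the level $\gamma$ respected. When $p\ge b$, and under mild conditions on the other parameters, a lower bound for arbitrary estimators and any number of classes matches this rate up to an absolute constant. The original GPS program attains it up to logarithms once its threshold is shifted.
\end{abstract}

\section{Introduction}
A classifier that must name one label cannot say that an observation is ambiguous, or that it belongs to no known class. A set-valued classifier can say both, by reporting several labels or none. A natural goal is to make the reported set small on average while covering each class with probability at least $1-\gamma$ (Sadinle et al., 2019; Guan and Tibshirani, 2022).

Wang and Qiao (2022) pursued this goal with the GPS method. For each class it solves a constrained large-margin problem, and it selects features through a weighted kernel. Their main result bounds the estimation error of this program. The method was developed further in a journal article, for neural networks, and for bandit feedback (Wang and Qiao, 2023, 2024, 2025). To our knowledge the minimax estimation error over the GPS hypothesis space has not been determined. Two things make it difficult. The space is a union of infinite-dimensional convex sets and is not convex. Also, the hinge loss is not smooth, so the known bounds that improve when the risk is small do not apply.

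This article has three contributions. First, we determine the cost of kernel feature selection. It is added to the cost $s^2$ of a single kernel, and in high dimension it is of order $b\log(ep/b)$, so it grows only linearly in $s$. Second, we construct an estimator whose error depends on the labeled sample through $n\gamma$ rather than $n\gamma^2$, with no logarithm of $n$, $m$ or $\gamma$. The GPS program itself does nearly as well if its threshold is shifted and its constraint is left untightened. Third, we prove a matching lower bound, which also shows that treating the classes in parallel loses nothing in the worst case.

Section~\ref{sec:prelim} gives the setting and earlier results. Section~\ref{sec:method} describes the estimators, Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:concl} lists what remains open. All proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}
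Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Acceptance regions and the GPS bound}
Fix one of the $K$ classes. Let $P$ be its covariate distribution and $Q$ that of the test data, which may contain anomalies. We observe independent i.i.d.\ samples of size $n$ from $P$ and $m$ from $Q$, with empirical measures $P_n$ and $Q_m$. A function $f$ defines the acceptance region $\{f\ge0\}$.

The loss is the Huberized hinge loss with parameter $\delta\in[0,1/2]$. It equals $1-v$ for $v\le1-\delta$, vanishes for $v\ge1+\delta$, and is $(1+\delta-v)^2/(4\delta)$ in between. The case $\delta=0$ is the hinge loss. This function $\ell$ is convex, non-increasing and $1$-Lipschitz, and $\ell(v)\ge(1-v)_+$. Write $\ell'$ for its right derivative. Write $[v]$ for $v$ clipped to $[-2,2]$, so that $\ell([v])\le\min\{\ell(v),3\}$. The risks
\[
\Rp(f)=P\ell(f),\qquad \Rl(f)=Q\ell(-f)
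\]
dominate the non-coverage rate $P(f<0)$ and the size $Q(f\ge0)$.

The input space is $\mathcal X=[0,1]^p$; any other cube is handled by rescaling $\sigma$. With $K_{\bm d}(x,x')=\exp(-\|\bm d\circ(x-x')\|^2/\sigma^2)$ and its RKHS $\mathcal H_{\bm d}$, the GPS hypothesis space is
\[
\F=\bigl\{g-\rho:\ g\in\mathcal H_{\bm d},\ \tfrac12\|g\|^2-\rho\le s^2,\ \bm d\in[0,1]^p,\ \|\bm d\|_1\le s'\bigr\}.
\]
We take $s\ge2$, $\gamma\in(0,1)$, and a failure probability $\zeta\in(0,1/2]$. The estimation error is
\[
\mathcal E(f)=\Rl(f)-\Rl^*,\qquad \Rl^*=\inf\{\Rl(f):f\in\F,\ \Rp(f)\le\gamma\}.
\]
The constant function $2$ is feasible, so $\Rl^*\le3$. The GPS estimator solves
\begin{equation}\label{eq:gps}
\min_{f\in\F}\ Q_m\ell(-f)\quad\text{s.t.}\quad P_n\ell(f)\le\gamma-\varepsilon .
\end{equation}
Put $r(\zeta)=(\sqrt2s+2)(2+3\sqrt{2\log(2/\zeta)})$ and $\varepsilon=r(\zeta)/\sqrt n$. Theorem 2 of Wang and Qiao (2022) states that, with probability $1-2\zeta$, the solution satisfies $\Rp(\hat f)\le\gamma$ and
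\begin{equation}\label{eq:old}
\mathcal E(\hat f)\le\frac{2r(\zeta)}{\sqrt m}+\frac{(4+\delta)r(\zeta)}{\gamma\sqrt n-2r(\zeta)} .
\end{equation}
The proof uses the Rademacher complexity of a single RKHS ball and the convexity of the hypothesis space. Both steps require $\bm d$ to be fixed.

\subsection{Neyman--Pearson classification and kernel learning}
Problem \eqref{eq:gps} is a Neyman--Pearson problem. The term $1/(\gamma\sqrt n)$ goes back to Rigollet and Tong (2011), who studied convex combinations of finitely many classifiers. Kalan and Kpotufe (2024) found minimax rates, up to logarithms, for VC classes under the 0-1 loss, with $P$ known or with slack in the constraint. In ordinary risk minimization, Srebro et al.\ (2010) proved bounds that improve with small risk for smooth losses, and showed that such bounds can fail for non-smooth losses in infinite dimension.

Weighted kernels were used for feature selection by Allen (2013), among others. The general theory of kernel learning charges for the pseudo-dimension of the kernel family, which here is bounded by $p$. It enters as a factor multiplying $s^2$ (Ying and Campbell, 2010), or as a summand with extra logarithms (Srebro and Ben-David, 2006). Logarithmic dependence on $p$ is known for convex combinations of $p$ kernels, in the form $s^2\log p$ (Cortes et al., 2010). Ruan et al.\ (2021) obtained it for the gradient of a weighted kernel ridge objective. None of these results gives the joint dependence on $s$, $s'$ and $p$ for $\F$.

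\section{Methodology}\label{sec:method}
Set
\[
\tau=s'/\sigma,\qquad b=\lceil s\tau\rceil,\qquad V=\log\binom{p+b}{b},\qquad D=s^2+V+s\log(1/\zeta),
\]
and let $C_0$ be a large absolute constant. We divide the weights into cells, train one candidate per cell on half of the data, and choose among the candidates with the other half.

\subsection{Cells of feature weights}
Let $\B$ be the set of functions $g-\rho$ with $g\in\mathcal H_{\bm d}$ for an admissible $\bm d$, $\|g\|\le2s$ and $|\rho|\le3s$. Its members are bounded by $5s$. Lemma~\ref{lem:bounded} shows that it contains every relevant member of $\F$. Put
\[
b'=\max\{b,\lceil b^2/p\rceil\},\qquad \Delta=\tau/b',\qquad \bm a=\bm d/\sigma .
\]
For $\bm z\in\mathbb Z_{\ge0}^p$, the \emph{cell} $\B_{\bm z}$ is the part of $\B$ generated by weights with $\lfloor a_j/\Delta\rfloor=z_j$ for all $j$. Empty cells are discarded.

For each cell and each $t\in(0,1]$, Lemma~\ref{lem:online} provides a \emph{forecaster}. It receives examples $(x,y)$ with $y=\pm1$ one at a time, and maintains a function $h$ that correlates with the labels nearly as well as any member of the cell.

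\subsection{Training and validation}\label{sec:alg}
Let $N=\min\{n\gamma,m\}$ and $t=C_0\sqrt{D/N}$. If $t>1/80$, return $\hat f\equiv2$. Otherwise put $n_0=\lfloor N/(2\gamma)\rfloor$ and reserve the first $\lfloor n/2\rfloor$ and $\lfloor m/2\rfloor$ observations for training. For each cell, start from $w_1=0$ and repeat for $i=1,\dots,n_0$:
\begin{enumerate}
\item Let $h_i$ be the forecaster's current function, $\varphi_i=[h_i+t]$, and $X_i$ the next point from $P$.
\item With probability $w_i$ propose $(X_i,+1)$. With probability $\gamma/8$ propose instead $(X',-1)$, where $X'$ is the next point from $Q$. Otherwise propose nothing.
\item Pass a proposal $(x,y)$ to the forecaster with probability $|\ell'(yh_i(x)+t)|$.
\item Let $w_{i+1}$ be the projection of $w_i+t\{\ell(\varphi_i(X_i))-\gamma\}$ onto $[0,1/2]$.
\end{enumerate}
The candidate is $\bar\varphi_{\bm z}=n_0^{-1}\sum_i\varphi_i$, or the constant $2$ if the training points from $Q$ run out. Stochastic primal--dual schemes of this kind are standard (Mahdavi et al., 2013; Wang and Qiao, 2025). The point of our version is that the forecaster sees only examples with a non-zero gradient, and the shift $t$ pays for the regret on each of them.

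Let $\hat R^+_{\bm z}$ and $\hat R_{\bm z}$ be the two empirical risks of $\bar\varphi_{\bm z}$ on the remaining data, and let
\[
\alpha_{\bm z}=\min\bigl\{1,\ (1-t)\gamma/(\hat R^+_{\bm z}+t\gamma)\bigr\}.
\]
Choose $\bm z$ to minimize $\hat R_{\bm z}+3(1-\alpha_{\bm z})$, and return $\hat f=\alpha_{\bm z}\bar\varphi_{\bm z}+2(1-\alpha_{\bm z})$.

\subsection{Shifting the GPS threshold}
The estimator above need not lie in $\F$. A simpler one takes any solution $\tilde f$ of \eqref{eq:gps} with $\varepsilon=0$ and returns
\begin{equation}\label{eq:shift}
\hat f_{\rm sh}=[\tilde f]+7t_n,\qquad t_n=C_0\sqrt{D\log^3n/(n\gamma)} .
\end{equation}
When $7t_n<2$, its acceptance region is $\{\tilde f\ge-7t_n\}$, so it keeps the features selected by GPS.

\section{Statistical learning theory}\label{sec:theory}
We begin with the complexity of the hypothesis space. Let $\epsilon_1,\epsilon_2,\dots$ be independent random signs. Call $x_1,\dots,x_T\in\mathcal X$ \emph{predictable} if each $x_i$ is a function of $\epsilon_1,\dots,\epsilon_{i-1}$.

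\begin{theorem}\label{thm:cells}
There are at most $e^{4V}$ cells. There is an absolute constant $C_1\ge25$ such that, with $A^2=C_1(s^2+V)$, every cell and every predictable sequence satisfy
\[
\E\sup_{f\in\B_{\bm z}}\sum_{i=1}^T\epsilon_if(x_i)\le A\sqrt T .
\]
\end{theorem}

The proof writes the Gaussian kernel as the probability that no slab in a Poisson family separates two points. This is a variant of the random binning representation of the Laplace kernel (Rahimi and Recht, 2007). Our main result follows.

\begin{theorem}\label{thm:main}
For all $P$ and $Q$, with probability at least $1-\zeta$, the estimator of Section~\ref{sec:alg} satisfies
\[
(1)\ \ \Rp(\hat f)\le\gamma,\qquad\quad
(2)\ \ \mathcal E(\hat f)\le C\min\Bigl\{1,\ \sqrt{\frac D{n\gamma}}+\sqrt{\frac Dm}\Bigr\}.
\]
If $\F$ is built instead from one fixed continuous kernel, with diagonal at most $1$, on any $\mathcal X\subseteq\mathbb R^p$, the same holds with one cell and $V=0$.
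\end{theorem}

For a fixed kernel, Theorem~\ref{thm:main} improves \eqref{eq:old} in two ways. It replaces $n\gamma^2$ by $n\gamma$, and $s^2\log(1/\zeta)$ by $s^2+s\log(1/\zeta)$. In that case training is one pass of online gradient descent. For learned weights the only further cost is $V\le b\log(e(1+p/b))$.

\begin{theorem}\label{thm:erm}
Let $n,m\ge3$. With probability at least $1-\zeta$, the estimator \eqref{eq:shift} satisfies $\Rp(\hat f_{\rm sh})\le\gamma$ and
\[
\mathcal E(\hat f_{\rm sh})\le C\Bigl(\sqrt{\frac{D\log^3n}{n\gamma}}+\sqrt{\frac{D\log^3m}{m}}\Bigr).
\]
\end{theorem}

For the lower bound we consider all classes together. Class $k$ has distribution $P_k$, sample size $n_k$ and estimation error $\mathcal E_k$. The sample from $Q$ is shared.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_2$ with the following property. Let $b_0=\min\{b,p\}$, and suppose that $\sigma\le1$, $\gamma\le1/8$ and $s,b_0\ge C_2$. Put
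\[
D_*=b_0\log(ep/b_0)+s^2\,\mathbf 1\{\min(\tau,p)\ge C_2\log s\}.
\]
Consider any possibly randomized procedure that returns real functions $\hat f_1,\dots,\hat f_K$. There are $P_1,\dots,P_K$ and $Q=\frac1{2K}\sum_kP_k+\frac12Q_0$ such that, with probability at least $1/7$, either $P_k\ell(\hat f_k)>\gamma$ for some $k$, or
\[
\sum_{k=1}^K\mathcal E_k(\hat f_k)\ge c\sum_{k=1}^K\min\Bigl\{1,\ \sqrt{\frac{D_*}{n_k\gamma}}+\sqrt{\frac{D_*}m}\Bigr\}.
\]
\end{theorem}

Take $K=1$ and $\zeta<1/14$, and let $n=m\to\infty$ with $\log p\ge n$ and the other parameters fixed. The lower bound stays constant while the right side of \eqref{eq:old} tends to zero. So \eqref{eq:old} cannot hold for learned weights without a term that depends on the dimension.

Applying Theorem~\ref{thm:main} to each class with $\zeta/K$, and noting that $V\le2b\log(ep/b)$ when $p\ge b$, we obtain the minimax rate.

\begin{corollary}
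Let $\sigma\le1$, $\gamma,\zeta\le1/8$, $s\ge C_2$, $\tau\ge C_2\log s$, $p\ge b$ and $\log(K/\zeta)\le s+\tau\log(ep/b)$. The best bound on $\sum_k\mathcal E_k(\hat f_k)$ that can be guaranteed for all distributions with probability $1-\zeta$, together with all $K$ constraints, is within absolute constant factors of
\[
\sum_{k=1}^K\min\Biggl\{1,\ \sqrt{\frac{s^2+b\log(ep/b)}{\min\{n_k\gamma,\,m\}}}\Biggr\}.
\]
\end{corollary}

\section{Conclusion}\label{sec:concl}
We have determined the minimax estimation error of GPS learning in high dimension, jointly in the sample sizes, the level, the two budgets, the bandwidth and the dimension.

Some cases remain open. For $p<b$, our bounds on the cost of feature selection differ by a factor of order $\log(eb/p)$. We have not shown that the term $s^2$ is needed when $\min(\tau,p)<C_2\log s$, or that $s\log(1/\zeta)$ is needed for extremely small $\zeta$. Finally, our results for learned weights are statistical only: Theorem~\ref{thm:main} enumerates the cells, and Theorem~\ref{thm:erm}, like \eqref{eq:old}, concerns a global solution of a nonconvex program.

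\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Allen, G.~I. (2013), ``Automatic feature selection via weighted kernels and regularization,'' \emph{J. Comput. Graph. Statist.}, 22, 284--299.

Beygelzimer, A., Langford, J., Li, L., Reyzin, L., and Schapire, R. (2011), ``Contextual bandit algorithms with supervised learning guarantees,'' \emph{AISTATS}.

Catoni, O. (2007), \emph{PAC-Bayesian Supervised Classification}, IMS.

Cortes, C., Mohri, M., and Rostamizadeh, A. (2010), ``Generalization bounds for learning kernels,'' \emph{ICML}.

Cover, T. (1965), ``Behavior of sequential predictors of binary sequences,'' \emph{Fourth Prague Conference on Information Theory}.

Guan, L. and Tibshirani, R. (2022), ``Prediction and outlier detection in classification problems,'' \emph{J. Roy. Statist. Soc. B}, 84, 524--546.

Kalan, M.~M. and Kpotufe, S. (2024), ``Distribution-free rates in Neyman-Pearson classification,'' arXiv:2402.09560.

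Kashin, B.~S. (1977), ``Diameters of some finite-dimensional sets and classes of smooth functions,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 41, 334--351.

Liang, T., Rakhlin, A., and Sridharan, K. (2015), ``Learning with square loss: localization through offset Rademacher complexity,'' \emph{COLT}.

Mahdavi, M., Yang, T., and Jin, R. (2013), ``Stochastic convex optimization with multiple objectives,'' \emph{NIPS}.

Pinelis, I. (1994), ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, 22, 1679--1706.

Rahimi, A. and Recht, B. (2007), ``Random features for large-scale kernel machines,'' \emph{NIPS}.

Rakhlin, A., Shamir, O., and Sridharan, K. (2012), ``Relax and randomize: from value to algorithms,'' \emph{NIPS}.

Rigollet, P. and Tong, X. (2011), ``Neyman-Pearson classification, convexity and stochastic constraints,'' \emph{JMLR}, 12, 2831--2855.

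Ruan, F., Liu, K., and Jordan, M.~I. (2021), ``Taming nonconvexity in kernel feature selection: favorable properties of the Laplace kernel,'' arXiv:2106.09387.

Sadinle, M., Lei, J., and Wasserman, L. (2019), ``Least ambiguous set-valued classifiers with bounded error levels,'' \emph{JASA}, 114, 223--234.

Srebro, N. and Ben-David, S. (2006), ``Learning bounds for support vector machines with learned kernels,'' \emph{COLT}.

Srebro, N., Sridharan, K., and Tewari, A. (2010), ``Optimistic rates for learning with a smooth loss,'' arXiv:1009.3896.

Szarek, S.~J. (1976), ``On the best constants in the Khinchin inequality,'' \emph{Studia Math.}, 58, 197--208.

Tsybakov, A.~B. (2009), \emph{Introduction to Nonparametric Estimation}, Springer.

Wang, Z. and Qiao, X. (2022), ``Learning acceptance regions for many classes with anomaly detection,'' arXiv:2209.09963.

--- (2023), ``Set-valued classification with out-of-distribution detection for many classes,'' \emph{JMLR}, 24(375), 1--39.

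--- (2024), ``Deep generalized prediction set classifier and its theoretical guarantees,'' \emph{TMLR}.

--- (2025), ``Generalized prediction set with bandit feedback,'' \emph{TMLR}.

Ying, Y. and Campbell, C. (2010), ``Rademacher chaos complexities for learning the kernel problem,'' \emph{Neural Computation}, 22, 2858--2886.

Zhang, T. (2002), ``Covering number bounds of certain regularized linear function classes,'' \emph{JMLR}, 2, 527--550.

Zhou, L., Koehler, F., Sur, P., Sutherland, D.~J., and Srebro, N. (2022), ``A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models,'' arXiv:2210.12082.\par}

\appendix
\section{Proofs}\label{sec:proofs}
Besides textbook inequalities, we use three known facts.
\begin{itemize}
\item[(F1)] Let $(Z_i)$ be a finite adapted sequence, $\E_i$ the expectation given the past, and $\lambda>0$ with $\lambda|Z_i|\le1$. With probability at least $1-e^{-u}$,
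\[
\textstyle\sum_i\E_iZ_i\le\sum_iZ_i+\lambda\sum_i\E_iZ_i^2+u/\lambda .
\]
This follows from $e^{-v}\le1-v+v^2$ on $[-1,1]$ and Markov's inequality (cf.\ Beygelzimer et al., 2011).
\item[(F2)] A Hilbert-valued martingale with $S_0=0$ and increments of norm at most $1$ satisfies $\PP(\max_{i\le T}\|S_i\|\ge v)\le2e^{-v^2/(2T)}$ (Pinelis, 1994, Theorem 3.5).
\item[(F3)] For probability measures $\Pi,\Pi_0$, we have $\E_\Pi Y\le\mathrm{KL}(\Pi\|\Pi_0)+\log\E_{\Pi_0}e^Y$. Using this Donsker--Varadhan inequality to bound a supremum is the PAC-Bayesian method (Catoni, 2007).
\end{itemize}

\noindent\textbf{Proof of Theorem~\ref{thm:cells}:}
\begin{proof}
\emph{Counting.} We use
\begin{equation}\label{eq:V}
V\ge\max\{b\log(1+p/b),\ p\log(1+b/p)\}\ge\min\{b,p\}\log2 .
\end{equation}
Every cell has $\sum_jz_j\le b'$, so there are at most $\binom{p+b'}p$ cells. If $b\le p$, then $b'=b$ and this is $e^V$. If $b>p$, both $e$ and $1+b'/p$ are at most $(1+b/p)^2$, so $\binom{p+b'}p\le\{e(1+b'/p)\}^p\le e^{4V}$.

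\emph{Factoring the kernel.} Fix a cell. Let $K_0(x,x')=\exp\{-\sum_j\Delta^2z_j^2(x_j-x_j')^2\}$, with feature map $\Phi_0$. For a weight in the cell put $\theta_j=a_j^2-\Delta^2z_j^2$. Then $0\le\theta_j\le\min\{2\Delta a_j,(2z_j+1)\Delta^2\}$. Define
\[
\Lambda=2\Delta\tau=2b'\Delta^2,\qquad\Gamma=1+p/(2b'),\qquad\pi_j=(2z_j+1)\Delta^2/\Gamma .
\]
Then $\sum_j\theta_j\le\Lambda$, $\sum_j\pi_j\le\Lambda$ and $\theta_j\le\Gamma\pi_j$.

A \emph{slab} is a triple $(j,v,v')\in\{1,\dots,p\}\times[0,1]^2$. It separates $x$ and $x'$ if both $v$ and $v'$ lie strictly between $x_j$ and $x'_j$. For a finite family $\omega$ of slabs, let $I_\omega(x,x')$ be $1$ if no slab in $\omega$ separates $x$ and $x'$, and $0$ otherwise. Let $\Pi_\theta$ be the law of the Poisson process with intensity $\theta_j\,dv\,dv'$. The number of separating slabs is Poisson with mean $\sum_j\theta_j(x_j-x_j')^2$. Hence
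\begin{equation}\label{eq:poisson}
K_{\bm d}(x,x')=K_0(x,x')\,\E_{\omega\sim\Pi_\theta}I_\omega(x,x').
\end{equation}
Moreover $\E_{\Pi_\theta}|\omega|\le\Lambda$, and
\[
\mathrm{KL}(\Pi_\theta\|\Pi_\pi)=\sum_j\Bigl(\theta_j\log\frac{\theta_j}{\pi_j}-\theta_j+\pi_j\Bigr)\le\Lambda(1+\log\Gamma).
\]

\emph{One family of slabs.} Fix $\omega$ and a predictable sequence $x_1,\dots,x_T$, and write
\[
F_\omega=\sum_{i,l\le T}\epsilon_i\epsilon_l(K_0I_\omega)(x_i,x_l)=T+2\sum_i\epsilon_iM_i,\qquad M_i=\sum_{l<i}\epsilon_l(K_0I_\omega)(x_i,x_l).
\]
The function $I_\omega(x,\cdot)$ depends only on whether $x$ lies below, inside or above each slab. It therefore ranges over a fixed set of at most $3^{|\omega|}$ indicator functions $\psi$, and
\[
|M_i|\le\max_\psi\Bigl\|\sum_{l<i}\epsilon_l\psi(x_l)\Phi_0(x_l)\Bigr\|.
\]
Let $u>0$ and $v^2=2T(u+|\omega|\log3)$. By (F2), $\max_i|M_i|\le v$ except with probability $2e^{-u}$. Since $M_i$ is predictable, Azuma's inequality gives $\sum_i\epsilon_iM_i\mathbf 1\{|M_i|\le v\}\le v\sqrt{2Tu}\le v^2$ except with probability $e^{-u}$. Thus
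\[
Y_\omega=(F_\omega-T)/(4T)-|\omega|\log3
\]
satisfies $\PP(Y_\omega>u)\le3e^{-u}$, and so $\E e^{Y_\omega/2}\le4$.

\emph{The supremum.} Apply (F3) to $Y_\omega/2$ with reference measure $\Pi_\pi$, which depends only on the cell. By Jensen's inequality and Fubini's theorem,
\[
\E\sup_\theta\E_{\Pi_\theta}Y_\omega\le2\Lambda(1+\log\Gamma)+2\log4 .
\]
With \eqref{eq:poisson} this gives
\[
\E\sup_{\bm d}\sum_{i,l}\epsilon_i\epsilon_lK_{\bm d}(x_i,x_l)\le CT\{1+\Lambda(1+\log\Gamma)\},
\]
where $\bm d$ ranges over the weights of the cell. For a given $\bm d$, the supremum of $\sum_i\epsilon_ig(x_i)$ over $\|g\|\le2s$ is $2s$ times the square root of this quadratic form. The offset $\rho$ adds at most $3s\sqrt T$ in expectation. Finally, $s^2\Lambda\le2b^2/b'\le2\min\{b,p\}$ and $\Gamma\le1+p/b$, so $s^2\Lambda(1+\log\Gamma)\le CV$ by \eqref{eq:V}.
\end{proof}

Two lemmas prepare for Theorem~\ref{thm:main}. The first is a version of Lemma 1 of Wang and Qiao (2022).

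\begin{lemma}\label{lem:bounded}
If $f\in\F$ has $\mu\ell(f)<1$ and $\mu'\ell(-f)\le3$ for some probability measures $\mu,\mu'$, then $f\in\B$.
\end{lemma}
\begin{proof}
We have $|g|\le\|g\|$ pointwise. Since $f$ is positive somewhere, $\rho\le\|g\|$. Then $\frac12\|g\|^2-\|g\|\le s^2$, so $\|g\|\le1+\sqrt{1+2s^2}\le2s$. Since $f\le2$ somewhere, $-\rho\le2+2s\le3s$.
\end{proof}

The second uses the prediction strategy of Cover (1965), in the form given by Rakhlin et al.\ (2012).

\begin{lemma}\label{lem:online}
For each cell and $t\in(0,1]$ there is a deterministic rule that maps $(x_l,y_l)_{l<i}$ to a continuous function $h_i$ with $|h_i|\le5s$, such that for every finite sequence in $\mathcal X\times\{\pm1\}$ and every $f$ in the cell,
\begin{equation}\label{eq:regret}
\sum_i\bigl\{y_i(f(x_i)-h_i(x_i))-t\bigr\}\le2A^2/t .
\end{equation}
\end{lemma}
\begin{proof}
Let $T=\lceil A^2/t^2\rceil$ and let $e_x$ be evaluation at $x$. For a finite linear combination $S$ of evaluations define
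\[
U_T(S)=\sup_{f\in\B_{\bm z}}S(f),\qquad U_{i-1}(S)=\sup_x\tfrac12\{U_i(S+e_x)+U_i(S-e_x)\}.
\]
Near-maximizers in this recursion form a predictable sequence, so $U_0(0)\le A\sqrt T$ by Theorem~\ref{thm:cells}. By backward induction and convexity of $U_T$, we have $U_i\ge U_T$. Each $U_i$ is also $1$-Lipschitz for the seminorm $\sup_f|S(f)|$. With $S_i=\sum_{l\le i}y_le_{x_l}$, set
\[
h_i(x)=\tfrac12\{U_i(S_{i-1}+e_x)-U_i(S_{i-1}-e_x)\}.
\]
Then $|h_i|\le5s$, and $h_i$ is continuous because the cell is equicontinuous. For either value of $y_i$, we have $U_i(S_i)-y_ih_i(x_i)\le U_{i-1}(S_{i-1})$. Telescoping gives $\sum_{i\le T'}y_i(f(x_i)-h_i(x_i))\le A\sqrt T$ for all $T'\le T$.

Restart the rule every $T$ steps. A complete block contributes at most $A\sqrt T-tT\le0$ to \eqref{eq:regret}. The last block contributes at most $A\sqrt T\le2A^2/t$.
\end{proof}

For a fixed kernel, one may use projected online gradient ascent on $(g,\rho)$, started at $0$ with step $t$. Comparators have squared norm at most $13s^2$ and gradients have squared norm at most $2$. The usual regret bound then gives \eqref{eq:regret} with $A=5s$.

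\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
\begin{proof}
Since $|\hat f|\le2$, we always have $\mathcal E(\hat f)\le3$. It suffices to prove (1) and $\mathcal E(\hat f)\le Ct$. Both are immediate if $t>1/80$, so assume $t\le1/80$. Then $n_0\gamma\ge N/4$. Put $u=\log(8/\zeta)$. For $C_0$ large,
\begin{equation}\label{eq:C0}
t^2\gamma n_0\ge2A^2+11su,\qquad t^2N\ge72(u+4V).
\end{equation}
Fix $f^\circ\in\F$ with $\Rp(f^\circ)\le\gamma$ and $R^\circ:=\Rl(f^\circ)\le\min\{3,\Rl^*+t\}$. By Lemma~\ref{lem:bounded} it lies in some cell $\bm z^\circ$. We analyze the run for that cell.

The number of points requested from $Q$ is binomial with mean at most $m/16$. It exceeds $\lfloor m/2\rfloor$ with probability at most $e^{-m/3}\le e^{-u}$. At the cost of this event, we may assume an unlimited supply. Write $R_i=\Rl(\varphi_i)$ and $R_i^+=\Rp(\varphi_i)$, with averages $\bar R$ and $\bar R^+$.

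\emph{Primal step.} Let $Z_i=y(f^\circ(x)-h_i(x))-t$ if an example $(x,y)$ is passed in round $i$, and $Z_i=0$ otherwise. Then $|Z_i|\le11s$, and $\sum_iZ_i\le2A^2/t$ by \eqref{eq:regret}. For $v=yh_i(x)+t$ and $v^\circ=yf^\circ(x)$, convexity gives
\[
|\ell'(v)|(v^\circ-v)\ge\ell(v)-\ell(v^\circ)\ge-\ell(v^\circ).
\]
Also $\ell(h_i+t)\ge\ell(\varphi_i)$ and $\ell(-h_i+t)\ge\ell(-\varphi_i)-2t$. Therefore
\[
\E_iZ_i\ge\tfrac\gamma8(R_i-2t-R^\circ)+w_i(R_i^+-\gamma),\qquad
\E_i(Z_i)_-\le\tfrac\gamma8R^\circ+w_i\gamma\le\gamma .
\]
The second bound yields $\E_iZ_i^2\le11s(\E_iZ_i+2\gamma)$. By (F1) with $\lambda=t/(11s)$ and \eqref{eq:C0}, we get $(1-t)\sum_i\E_iZ_i\le3t\gamma n_0$ except with probability $e^{-u}$. Hence
\begin{equation}\label{eq:primal}
\frac\gamma8(\bar R-R^\circ)+\frac1{n_0}\sum_iw_i(R_i^+-\gamma)\le5t\gamma .
\end{equation}

\emph{Dual step.} Let $L_i=\ell(\varphi_i(X_i))\in[0,3]$ and $w\in\{0,1/2\}$. Expand $(w_{i+1}-w)^2$, telescope, and use $(L_i-\gamma)^2\le3L_i+\gamma$. This gives
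\[
\sum_i(w-w_i)(L_i-\gamma)\le\frac1{8t}+\frac t2\sum_i(3L_i+\gamma).
\]
Apply (F1) with $\lambda=t$ to $(w-w_i-3t/2)L_i$. These variables are bounded by $3$ and have conditional second moments at most $3R_i^+$. Except with probability $2e^{-u}$, for both values of $w$,
\begin{equation}\label{eq:dual}
\frac1{n_0}\sum_i(w-w_i)(R_i^+-\gamma)\le\frac92t\bar R^++\frac{t\gamma}2+\frac{u+1/8}{tn_0}\le5t\bar R^++t\gamma .
\end{equation}
Put $\chi=(\bar R^+/\gamma-1)_+$. Add \eqref{eq:primal} and \eqref{eq:dual}, multiply by $8/\gamma$, and maximize over $w$. We obtain $\bar R-R^\circ+4\chi\le48t+40t(1+\chi)$, and so
\begin{equation}\label{eq:cand}
\bar R+\tfrac72\chi\le R^\circ+88t .
\end{equation}
By convexity, $\Rl(\bar\varphi_{\bm z^\circ})\le\bar R$ and $\Rp(\bar\varphi_{\bm z^\circ})\le\gamma(1+\chi)$.

\emph{Validation.} Condition on all candidates. Apply (F1), with $u+4V$ in place of $u$, to the validation losses and their negatives. Use $\lambda=t/3$ for $P$ and $\lambda=t/18$ for $Q$. By \eqref{eq:C0}, except with probability $4e^{-u}$, every cell satisfies
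\[
|\hat R^+_{\bm z}-\Rp(\bar\varphi_{\bm z})|\le t\{\Rp(\bar\varphi_{\bm z})+\gamma\},\qquad|\hat R_{\bm z}-\Rl(\bar\varphi_{\bm z})|\le t .
\]
The first bound gives $\alpha_{\bm z}\Rp(\bar\varphi_{\bm z})\le\gamma$. Since $\ell(2)=0$, convexity proves (1). The same bound gives
\[
1-\alpha_{\bm z^\circ}\le\alpha_{\bm z^\circ}^{-1}-1\le\frac{(1+t)\chi+4t}{1-t}.
\]
By convexity, $\ell(-2)=3$, the selection rule and \eqref{eq:cand},
\[
\Rl(\hat f)\le\hat R_{\bm z^\circ}+3(1-\alpha_{\bm z^\circ})+t\le\bar R+\tfrac72\chi+15t\le\Rl^*+104t .
\]
The failure probabilities sum to $8e^{-u}=\zeta$.
\end{proof}

Theorem~\ref{thm:erm} needs a one-sided uniform bound. Its proof combines covers built from mistake bounds (Zhang, 2002) with an offset process (Liang et al., 2015). Comparing a loss with a smoothed version is also the idea behind the bounds of Zhou et al.\ (2022).

\begin{lemma}\label{lem:uniform}
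Let $\mu_n$ be the empirical measure of $n\ge3$ i.i.d.\ points from $\mu$, and let $t\in(0,1]$, $u>0$. With probability at least $1-2e^{-u}$, all $f\in\B$ satisfy
\[
\mu\ell([f]+3t)\le\mu_n\ell([f])+\frac{C(A^2\log^3n+u)}{tn}.
\]
\end{lemma}
\begin{proof}
\emph{Covers.} Fix $2n$ points, $\eta\in(0,1]$ and $f\in\B$. Run the forecaster of the cell of $f$ with parameter $\eta/2$. While one of the points has $|f-h|>\eta$, pass it with the sign of $f-h$ as its label. By \eqref{eq:regret} this stops within $8A^2/\eta^2$ steps. The final $h$ is determined by the cell and the list of signed points, so it has at most $\exp(CA^2\eta^{-2}\log n)$ possible values. On the $2n$ points, $[h]+\eta$ lies between $[f]$ and $[f]+2\eta$.

\emph{Smoothing.} Let $\psi(v)=t^{-1}\int_t^{2t}\ell(v+v')\,dv'$. It is convex, and $\psi'\in[-1,0]$ is $(1/t)$-Lipschitz. Hence
\begin{gather*}
\ell(v)\ge\psi(v-t)\ge\psi(v)+\tfrac t2\psi'(v)^2,\\
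\ell(v+3t)\le\psi(v+t)\le\psi(v+t|\psi'(v)|)\le\psi(v)-\tfrac t2\psi'(v)^2 .
\end{gather*}
Let $(X_i')$ be an independent copy of the sample $(X_i)$. Let $W_f^2$ be the sum of $\psi'([f])^2$ over the $2n$ points. Then $Y=\sup_f\sum_i\{\ell([f(X_i')]+3t)-\ell([f(X_i)])\}$ is at most
\[
\sup_f\Bigl(\sum_i\epsilon_i\{\psi([f(X_i')])-\psi([f(X_i)])\}-\tfrac t2W_f^2\Bigr)
\]
evaluated at $\epsilon_i\equiv1$. Swapping $X_i$ and $X_i'$ leaves $W_f$ unchanged, so this supremum has the same law when the signs are random.

\emph{Chaining.} Condition on the points and let $L=\lceil\log_2n\rceil$. Take $v_0\equiv2$, and for $1\le l\le L$ take $v_l$ from the cover with $\eta=2^{1-l}$. Then $0\le v_l-[f]\le2^{2-l}$ for all $l$, and $\psi(v_0)=0$. Since $|\psi'|$ is non-increasing,
\[
|\psi(v_l)-\psi(v_{l-1})|\le2^{3-l}|\psi'([f])|
\]
at each point. Apply Hoeffding's inequality to every pair $(v_{l-1},v_l)$, normalized by the Euclidean norm of its own increment. Except with probability $\sum_le^{-l-u}\le e^{-u}$, level $l$ contributes at most $C2^{-l}W_f(A^24^l\log n+l+u)^{1/2}$ for all $f$ and $l$. The remainder after level $L$ is at most $2^{2-L}\sqrt{2n}\,W_f\le4W_f$. The signed sum is thus at most $CW_f(A^2\log^3n+u)^{1/2}$.

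Maximizing over $W_f$ shows that $Y'=tY/C-A^2\log^3n$ has $\PP(Y'>u)\le e^{-u}$ for all $u>0$. Hence $\E e^{Y'/2}\le2$. Jensen's inequality over $(X_i')$ and Markov's inequality complete the proof.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:erm}:}
\begin{proof}
Write $t=t_n$, $t'=C_0\sqrt{D\log^3m/m}$ and $u=\log(6/\zeta)$. We always have $\Rl(\hat f_{\rm sh})\le3+7t$. If $t>1$, then also $\Rp(\hat f_{\rm sh})=0$, so assume $t\le1$. The constant $2$ is feasible in \eqref{eq:gps}, so $\pm\tilde f\in\B$ by Lemma~\ref{lem:bounded}. For $C_0$ large, Lemma~\ref{lem:uniform} gives $P\ell([\tilde f]+3t)\le(1+t)\gamma$. For $v\ge-2$,
\[
\ell(v+4t)\le\ell((1-t)v+2t)\le(1-t)\ell(v).
\]
Therefore $\Rp(\hat f_{\rm sh})\le(1-t^2)\gamma\le\gamma$.

For the error bound we may assume $t'\le1$. Choose $f^\circ$ as in the proof of Theorem~\ref{thm:main}. Its losses are at most $6s$. Applying (F1) to their negatives, with $\lambda=t/(6s)$ and $\lambda=t'/(6s)$, gives
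\[
P_n\ell(f^\circ)\le(1+2t)\gamma,\qquad Q_m\ell(-f^\circ)\le R^\circ+4t' .
\]
The function $(f^\circ+4t)/(1+2t)$ is a convex combination of $f^\circ$ and $2$ with the same weight $\bm d$. It lies in $\F$ and is feasible in \eqref{eq:gps}. Hence $Q_m\ell(-\tilde f)\le R^\circ+4t'+6t$. Lemma~\ref{lem:uniform}, applied to $Q$, $t'$ and $-\tilde f$, now gives
\[
\Rl(\hat f_{\rm sh})\le Q\ell(-[\tilde f]+3t')+3t'+7t\le\Rl^*+14t+8t' .
\]
The failure probabilities sum to $6e^{-u}=\zeta$.
\end{proof}

The lower bound rests on exact interpolation. Say that $\F$ \emph{interpolates} a finite set if every $[-2,2]$-valued function on that set extends to a member of $\F$.

\begin{lemma}\label{lem:interp}
Under the conditions of Theorem~\ref{thm:lower}, $\F$ interpolates a set of at least $\max\{3,cD_*\}$ points.
\end{lemma}
\begin{proof}
Since $\sigma\le1$, every $\bm a\in[0,1]^p$ with $\|\bm a\|_1\le\tau$ gives an admissible weight $\bm d=\sigma\bm a$. It suffices to treat the two terms of $D_*$ separately.

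\emph{The term $s^2$.} Let $q=\lfloor\min(\tau,p)\rfloor$, and put $a_j=1$ on $q$ coordinates and $0$ elsewhere. The Varshamov--Gilbert bound gives $2^{q/8}$ binary vectors of length $q$ at Hamming distances at least $q/8$ (Tsybakov, 2009, Lemma 2.9). For $C_2$ large we may keep $\lfloor s^2/4\rfloor$ of them, and the off-diagonal row sums of their kernel matrix are at most $1/2$. Its eigenvalues are then at least $1/2$. So any values in $[-2,2]$ have an interpolant with $\|g\|^2\le2s^2$, and we take $\rho=0$.

\emph{A design for the other term.} Put
\[
\eta=10^{-4},\quad q=\lfloor\eta\min\{b_0,s^2\}\rfloor,\quad G=\lfloor\eta b_0/q\rfloor,\quad L=\lfloor\log_2(2p/b_0)\rfloor .
\]
Then $q\ge3$ for $C_2$ large, and $\eta b_0/2\le Gq\le\eta b_0$.

We use a sign matrix in the spirit of Kashin (1977): there is $H\in\{\pm1\}^{q\times100q}$ with $\|H^\top v\|_1\ge50q\|v\|_2$ for all $v$. Indeed, for random columns $H_r$ and unit $v$, we have $\E|H_r^\top v|\ge1/\sqrt2$ (Szarek, 1976). By symmetrization and contraction, the largest shortfall over unit $v$ of the average of $|H_r^\top v|$ below its mean has expectation at most $2\sqrt{q/(100q)}=1/5$. Since $1/\sqrt2-1/5>1/2$, such an $H$ exists. By duality, every vector in $[-1,1]^q$ equals $Hw$ for some $w$ with $\|w\|_\infty\le w_0:=1/(50\sqrt q)$.

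A block has $100q2^L$ coordinates $(r,v)$, with $r\le100q$ and $v\in\{\pm1\}^L$. It has $qL$ binary points $x^{il}$, with entries $x^{il}_{(r,v)}=(1+H_{ir}v_l)/2$. Given $y\in[-1,1]^{q\times L}$, write $y=HW$ with all $|W_{rl}|\le w_0$. Expand row $r$ of $W$ in signed binary digits as $w_0\sum_{k\ge1}2^{-k}v^{r,k}$, where $v^{r,k}\in\{\pm1\}^L$. Put $\beta_{(r,v)}=w_0\sum_{k:v^{r,k}=v}2^{-k}$. Then
\[
\sum_j\beta_j=2\sqrt q,\qquad
\sum_j\sqrt{\beta_j}\le\frac{100q\sqrt{w_0}}{\sqrt2-1}\le35q^{3/4},\qquad
\beta^\top x^{il}=\sqrt q+y_{il}/2 .
\]
Place $G$ blocks on disjoint coordinates, each point being zero outside its block, and concatenate their vectors $\beta$. This uses at most $200\eta p\le p$ coordinates; set $\beta_j=0$ on the rest. It gives $GqL\ge cb_0\log(ep/b_0)$ points.

\emph{Realizing the design.} Let $\lambda=s/(32G\sqrt q)$ and $a_j^2=16\beta_j/\{s(1+2\lambda)\}$, so $a_j\le1$. Define
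\[
g(x)=B\exp\Bigl\{-\sum_ja_j^2(x_j+\lambda)^2\Bigr\},\qquad
B=\frac s2\exp\Bigl\{\lambda^2\|\bm a\|_2^2+\frac{16\sqrt q}s\Bigr\}.
\]
The function $g/B$ is the restriction to $\mathcal X$ of a kernel section on $\mathbb R^p$, so $\|g\|\le B$. Since $\lambda^2\|\bm a\|_2^2\le16\lambda G\sqrt q/s=1/2$ and $16\sqrt q/s\le0.16$, we have $B\le s$.

Next, $\|\bm a\|_1\le140Gq^{3/4}/\sqrt{s(1+2\lambda)}$ and $b_0\le2s\tau$. If $b_0\le s^2$, then $G=1$ and $\|\bm a\|_1\le560q/s\le1120\eta\tau$. If $b_0>s^2$, then $q\ge\eta s^2/2$ and $\|\bm a\|_1\le140Gq^{3/4}/\sqrt s\le340\eta^{3/4}\tau$. In both cases $\|\bm a\|_1\le\tau$, so $f=g-s/2\in\F$.

On binary points $(x_j+\lambda)^2=\lambda^2+(1+2\lambda)x_j$. Hence, in each block,
\[
f(x^{il})=\tfrac s2\bigl(e^{-8y_{il}/s}-1\bigr).
\]
For $s\ge8$ this takes every value in $[-2,2]$ as $y_{il}$ ranges over $[-1,1]$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}:}
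\begin{proof}
We apply Assouad's method to a Lagrangian. By Lemma~\ref{lem:interp}, $\F$ interpolates points $x_0$ and $x_{i,\xi}$, where $1\le i\le M$, $\xi=\pm1$ and $M\ge cD_*$. Consider two priors on sign vectors $y^1,\dots,y^K\in\{\pm1\}^M$, each with its own biases $\eta_0,\dots,\eta_K$:
\begin{itemize}
\item[(a)] the $y^k$ are independent and uniform, $\eta_0=0$, and $\eta_k=\frac1{30}\min\{1,\sqrt{M/(n_k\gamma)}\}$;
\item[(b)] the $y^k$ all equal one uniform vector, $\eta_0=\frac1{30}\min\{1,\sqrt{M/m}\}$, and $\eta_k=0$ for $k\ge1$.
\end{itemize}
By continuity, choose $\mu_k\in(0,2\gamma]$ with
\begin{equation}\label{eq:mu}
\mu_k\{1-\eta_k(1-\delta)\}+\delta\mu_k^2/(1-\mu_k)=\gamma .
\end{equation}
Define
\[
P_k(x_{i,\xi})=\frac{\mu_k(1+\eta_k\xi y_i^k)}{2M},\qquad Q(x_{i,\xi})=\frac{1-\eta_0\xi y_i^k}{4M},
\]
and put the remaining mass on $x_0$. Under either prior $Q$ does not depend on $k$. Since $\mu_k\le1/4$, we have $Q\ge P_k/2$ for all $k$, so $Q$ has the stated mixture form.

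Take $f_k\in\F$ with $f_k(x_{i,\xi})=(1-\delta)\xi y_i^k$ and $f_k(x_0)=1+\delta-2\delta\mu_k/(1-\mu_k)$. Then $P_k\ell(f_k)$ is the left side of \eqref{eq:mu}, so it equals $\gamma$. Consider
\[
\mathcal L_k(f)=\Rl(f)+\{P_k\ell(f)-\gamma\}/(2\mu_k).
\]
A value $v$ at $x_0$ contributes $\frac12\{\ell(-v)+\ell(v)(1-\mu_k)/\mu_k\}$. The first-order condition shows that $f_k(x_0)$ minimizes this. A value $v$ at $x_{i,\xi}$ contributes
\[
\frac1{4M}\bigl\{(1-\eta_0\xi y_i^k)\ell(-v)+(1+\eta_k\xi y_i^k)\ell(v)\bigr\}.
\]
If $\bar v$ is $v$ clipped to $[-1,1]$, then $\ell(\pm v)\ge1\mp\bar v$, with equality at $v=f_k(x_{i,\xi})$. Let $\bar v^k_{i,\xi}$ be $\hat f_k(x_{i,\xi})$ clipped in this way. Whenever $P_k\ell(\hat f_k)\le\gamma$,
\begin{equation}\label{eq:lag}
\mathcal E_k(\hat f_k)\ge\mathcal L_k(\hat f_k)-\mathcal L_k(f_k)\ge\frac{\eta_0+\eta_k}2(1-\delta-S_k),\qquad
S_k=\frac1M\sum_iy_i^k\,\frac{\bar v^k_{i,+}-\bar v^k_{i,-}}2 .
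\end{equation}

Flip one of the independent signs of the prior. The Kullback--Leibler divergence between the two laws of the data is at most $3n_k\mu_k\eta_k^2/M$ under (a), and at most $3m\eta_0^2/(2M)$ under (b). Both are at most $1/150$. By Pinsker's inequality the total variation distance is at most $1/16$, so $\E S_k\le1/16$.

Let $S$ be the average of the $S_k$ with weights proportional to $\eta_0+\eta_k$. Since $S\ge-1$, Markov's inequality gives $\PP(S>1/4)\le17/20$. Hence for some fixed signs, $S\le1/4$ with probability at least $3/20>1/7$. On that event, either a constraint fails, or \eqref{eq:lag} and $\delta\le1/2$ give $\sum_k\mathcal E_k(\hat f_k)\ge\frac18\sum_k(\eta_0+\eta_k)$. Choosing the prior for which this sum is larger proves the theorem.
\end{proof}

\end{document}
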